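# The Price of Adaptive Grouping: Minimax Zeroth-Order Optimization over Families of Mapping Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order fine-tuning of a quantized model can share scales and zero-points within groups, and can split or merge the groups to trade expressiveness against variance. We ask how many queries it takes to match the best grouping without knowing which one is best. We answer this for stochastic convex losses with known blockwise gradient bounds, for every family of groupings from a common hierarchy and every assignment of tolerances to its members. The answer is the value of an explicit allocation problem plus a one-dimensional adaptation term, with no factor for the size of the family. In dimension $m$, our bounds match up to a factor $O(\log^* m)$. They match up to universal constants when every split adds at least $\log_2 m$ parameters. With $D$ finest groups and equal gradient scales, matching each grouping's own minimax rate multiplies the query budget by $\Theta(\log D)$ if all groups split together. It multiplies the budget by $\Theta(D/\log D)$ if groups may split individually.

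## 1 Introduction

Zeroth-order (ZO) methods fine-tune a network from loss differences alone (Malladi et al., 2023). For a quantized network, one can freeze the integer codes and tune the real parameters that decode them (Shang et al., 2025). CoZO (Anonymous, 2026) lets consecutive weights share a scale and a zero-point, and halves or doubles the groups during training. Fine groups reach more weight vectors, while coarse groups give less noisy gradient estimates.

The guarantee for CoZO does not measure how well this balance is struck. It is a stationarity rate for whichever grouping is active, stated as $O(\sqrt{d_{\max}/T})$ with $d_{\max}$ the largest group count. A run that never regroups satisfies it too. The minimax theory of two-point optimization treats one given search space (Duchi et al., 2015; Shamir, 2017), and its parameter-free extensions keep the dimension of that space (Ren & Luo, 2025; Dorn et al., 2026). Running one optimizer per grouping divides the budget by the number of groupings, which is exponential once groups may split individually. This leaves a basic question:

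*How many queries does it take to compete with all groupings at once?*

Our contributions are as follows.

- We give one algorithm that competes with every grouping, without a union-bound or $\log m$ factor (Theorem 4.2).
- We prove a lower bound against all adaptive randomized algorithms. It matches the upper bound for every family and all tolerances, up to at most an iterated logarithm (Theorem 4.3).
- We determine the price of adaptation up to universal constants in the three cases below (Section 5).

| Benchmark for a grouping | Family | Factor in queries |
|---|---|---|
| Its dimension, with one common gradient bound | Arbitrary | $O(1)$ |
| Its own minimax rate, equal gradient scales | All groups split together | $\Theta(\log D)$ |
| Its own minimax rate, equal gradient scales | Groups split individually | $\Theta(D/\log D)$ |

## 2 Preliminary

Throughout, $c$ and $C$ are positive universal constants, and $\asymp$ denotes equality up to such constants.

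### 2.1 Grouped Dequantization

Fix integer codes $W_q$. The dequantized weights are $\boldsymbol S\odot W_q+\boldsymbol Z$. Changing the scale and zero-point of a group $I$ moves these weights by a vector in
$$E_I=\operatorname{span}\{\mathbf 1_I,\;W_q\odot\mathbf 1_I\}.$$
The *mapping space* of a partition into groups is the sum of its spaces $E_I$. Our optimization variable $x$ is the displacement of the dequantized weights, measured in the Euclidean norm.

### 2.2 Zeroth-Order Optimization

Let $F(x)=\mathbb E f(x;\xi)$ be the loss.

**Definition 2.1 (Difference oracle).** A query $(x,x')$ returns $f(x;\xi)-f(x';\xi)$ for a fresh sample $\xi$. An algorithm makes $T$ adaptive, possibly randomized queries and returns a point $\hat x$. Neither queries nor output are constrained in norm.

This model includes CoZO and every other rule that regroups on the basis of loss differences.

## 3 Methodology

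### 3.1 Grouping as Model Selection

**Blocks.** Halve the index set recursively $L\ge1$ times, giving $D=2^L$ finest groups. The *base block* is $E_I$ for the whole index set. Splitting $I$ into $I'$ and $I''$ adds the block $(E_{I'}\oplus E_{I''})\cap E_I^\perp$, as in multiwavelet constructions (Alpert, 1993).

The blocks are mutually orthogonal. Indeed, blocks of disjoint intervals have disjoint supports, and a vector in a coarser block restricts on $I$ to an element of $E_I$. A dyadic partition with $k$ groups therefore has a mapping space made of $k$ blocks: the base and its $k-1$ splits. If the codes are nonconstant on each finest group, all blocks have dimension $n=2$. If one column partition is applied to many such rows, $n$ is twice the number of rows.

More generally, we allow any orthogonal decomposition $\mathbb R^m=\bigoplus_vH_v$, with $n_v=\dim H_v\ge1$. Write $x_v$ for the component of $x$ in $H_v$. A *grouping* is a nonempty set $S$ of blocks, and
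$$V_S=\bigoplus_{v\in S}H_v,\qquad d_S=\dim V_S,\qquad F_S^*=\min\{F(x):x\in V_S,\ \|x\|\le1\}.$$

**Definition 3.1 (Adaptation ratio).** For a family $\mathcal S$ of groupings and tolerances $\varepsilon_S>0$, let
$$\mathcal R=\inf_{\text{algorithms}}\ \sup_f\ \max_{S\in\mathcal S}\frac{\mathbb EF(\hat x)-F_S^*}{\varepsilon_S},$$
where $f$ ranges over the losses of Assumption 4.1.

Thus $\mathcal R=O(1)$ means that one algorithm achieves $\mathbb EF(\hat x)\le\min_S\{F_S^*+C\varepsilon_S\}$. The two terms measure expressiveness and estimation error.

### 3.2 Competing with All Groupings

**Method Overview.** We learn a direction in each block, weights that combine these directions, and an overall length. With the gradient scales $\sigma_v$ of Assumption 4.1, put $\|x\|_\sigma=\sum_v\sigma_v\|x_v\|$. Every query has the form
$$Q(x,u)=\frac{f(x+\delta\omega+hu;\xi)-f(x+\delta\omega;\xi)}h,\qquad\omega\sim\mathcal N(0,I),$$
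where $\omega$ is fresh and $\delta,h>0$ are fixed in Appendix A.1. Given a probability vector $p$ on the blocks, let $\mathsf B$ be the Bregman divergence of $\psi(y)=-2\sum_v\sqrt{p_vy_v}$.

**Algorithm 1.** The inputs are $T\ge3$, the vector $p$, and a slack $\zeta>0$. Discard the blocks with $p_v=0$. Set $N=\lfloor T/3\rfloor$, $\eta=N^{-1/2}$, and $\eta_j=2^j\eta$ for $0\le j\le\log_2\sqrt N$. Initialize $w_v=0\in H_v$, $y=p$, and $r_j=\zeta\sqrt N$.

In each round $t=1,\dots,N$, form
$$z=\frac{\sum_vy_v\sqrt{p_v}\,w_v}{\sum_vy_v\sqrt{p_v}},\qquad r=\sum_jr_j,\qquad x_t=rz,$$
and make three queries.

1. **Length.** Observe $Q=Q(x_t,z)$. Multiply each $r_j$ by $(1-\eta_jQ+\eta_j^2Q^2)/(1+\eta_j^2)$.
2. **Weights.** Draw $v\sim q=(p+y)/2$. Observe $Q(x_t,w_v-z)$ and clip it to magnitude $\sqrt{p_v}/(2\eta)$, obtaining $\bar Q$. Let $\hat\Lambda$ have entry $\sqrt{p_v}\,\bar Q/q_v$ at $v$ and zeros elsewhere. Replace $y$ by the minimizer of $\eta\langle\hat\Lambda,\cdot\rangle+\mathsf B(\cdot,y)$ on the simplex.
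3. **Directions.** Draw $v\sim p$, and draw $b$ uniformly from an orthonormal basis of $H_v$. Replace $\sigma_vw_v$ by the projection onto the unit ball of
$$\sigma_vw_v-\sqrt{n_v/(2Np_v)}\;Q(x_t,b/\sigma_v)\,b.$$

Return $\hat x=N^{-1}\sum_tx_t$.

## 4 Convergence

### 4.1 Assumptions

**Assumption 4.1.** Each $f(\cdot;\xi)$ is convex on $\mathbb R^m$, and $F$ is finite. For known $\sigma_v>0$, a measurable subgradient $g$ satisfies $\mathbb E\|g_v(x;\xi)\|^2\le\sigma_v^2$ for all $x$ and $v$.

We write $G_S^2=\sum_{v\in S}\sigma_v^2$.

### 4.2 Convergence Results

We first bound the error of Algorithm 1 against an arbitrary comparator, and then characterize $\mathcal R$. All proofs are in Appendix A.

**Theorem 4.2 (Oracle inequality).** Under Assumption 4.1, for every $x$ supported on the blocks with $p_v>0$, Algorithm 1 satisfies
$$\mathbb EF(\hat x)-F(x)\le5\zeta+20\sum_{v:p_v>0}\sigma_v\|x_v\|\sqrt{\frac{n_v}{Np_v}}+5\|x\|_\sigma\sqrt{\min\Big\{1,\frac1N\log\Big(e+\frac{\|x\|_\sigma}{\zeta\sqrt N}\Big)\Big\}}.$$

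Let $\varepsilon_{\min}=\min_S\varepsilon_S$ and $a_v(p)=n_v\sigma_v^2/(n_v+Tp_v)$. Define
$$\Phi=\min_p\max_{S\in\mathcal S}\frac1{\varepsilon_S^2}\sum_{v\in S}a_v(p),\qquad
\Psi=\max_{S\in\mathcal S}\frac{G_S^2}{\varepsilon_S^2}\min\Big\{1,\frac{\log(e\,\varepsilon_S/\varepsilon_{\min})}T\Big\}.$$
Let $\chi_S$ be the least $j\ge1$ such that $j$ applications of $\log_2$ take $d_S$ to at most $\min_{v\in S}n_v$. Put $\chi=\max_S\chi_S$, so that $\chi\le\max\{1,\log^*m\}$.

**Theorem 4.3 (The price of adaptive grouping).** For all blocks, scales, families, tolerances and budgets $T\ge1$,
$$c\,(\Phi/\chi+\Psi)\ \le\ \mathcal R^2\ \le\ C\,(\Phi+\Psi).$$
In particular, $\mathcal R^2\asymp\Phi+\Psi$ if every $n_v\ge\log_2m$.

**Remark 4.4.** The term $\Phi$ asks for one division of the budget that serves every grouping. The term $\Psi$ is the cost of keeping rare errors on a loosely tolerated grouping from spoiling the smallest tolerance.

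**Remark 4.5.** The lower bound must exclude algorithms that first detect a useful grouping and then concentrate on it. We start from a nonnegative decoy loss with random slopes in every block. We then lower it at one point of a grouping that the algorithm neglects, and take the convex envelope. The two losses differ only at points whose signs correlate with the slopes. To detect the useful grouping, the algorithm must therefore already have estimated its slopes.

## 5 Applications to Splitting and Merging

### 5.1 A Common Gradient Bound

The analysis of CoZO uses constants common to all groupings. Against the analogous convex benchmark, adaptation is free.

**Corollary 5.1.** Let $G^2=\sum_v\sigma_v^2$. One algorithm satisfies
$$\mathbb EF(\hat x)\le\min_S\Big\{F_S^*+CG\sqrt{d_S/T}\Big\},$$
where $S$ ranges over all nonempty sets of blocks.

With one-dimensional blocks, this gives error $CG\sqrt{s/T}$ against every $s$-sparse unit vector, for all $s$ at once.

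### 5.2 Each Grouping's Own Rate

A method that knows $S$ also avoids the noise outside $V_S$. Matching such a method has a cost. Take the dyadic hierarchy with blocks of dimension $n$, scales $\sigma_v^2=n\sigma^2$, and budget $T\ge m=nD$. Put $\varepsilon_S^\circ=\sigma d_S/\sqrt T$.

**Corollary 5.2.**

1. *One grouping.* The minimax error against a single known $S$ is of order $\varepsilon_S^\circ$.
2. *Uniform splitting, as in CoZO.* Let $\mathcal S=\{S_0,\dots,S_L\}$, where $S_k$ is the partition into $2^k$ equal groups. For arbitrary tolerances,
$$\mathcal R^2\asymp\sum_{k=0}^L(\varepsilon^\circ_{S_k}/\varepsilon_{S_k})^2+\Psi.$$
In particular, $\varepsilon=\varepsilon^\circ$ gives $\mathcal R^2\asymp\log D$.
3. *Individual splitting.* If $\mathcal S$ consists of all dyadic partitions and $\varepsilon=\varepsilon^\circ$, then $\mathcal R^2\asymp D/\log D$.

These statements hold for every $n$, with no factor $\chi$. Since $\varepsilon^\circ$ scales as $T^{-1/2}$, the value $\mathcal R^2$ at $\varepsilon=\varepsilon^\circ$ is the factor by which the budget must grow.

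## 6 Related Work

**Zeroth-Order Optimization.** Duchi et al. (2015) and Shamir (2017) give the rate $G\sqrt{d/T}$ on one Euclidean domain. Corollary 5.2(1) is that rate in our model. Ren & Luo (2025) and Dorn et al. (2026) adapt to regularity and distance parameters. Wang et al. (2018) exploit sparsity in a different noise model, with logarithmic dependence on the ambient dimension. F. Wang et al. (2026) and S. Wang et al. (2026) sample blocks adaptively for fine-tuning. To our knowledge, the tolerances achievable simultaneously over a family of search spaces had not been characterized for this oracle.

**Model Selection.** Foster et al. (2017) prove oracle inequalities under full information. Lattimore (2015) and Zhu & Nowak (2022) obtain Pareto frontiers for bandit regret, where exploration itself incurs loss. Allocation programs resembling $\Phi$ occur in pure exploration, whose general upper bounds involve a union bound or a Gaussian width (Fiez et al., 2019; Katz-Samuels et al., 2020). The term $\Psi$ is an instance of a known adaptation phenomenon (Brown & Low, 1996; Carmon & Hinder, 2024).

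**Techniques.** Separating length from direction is due to Cutkosky & Orabona (2018), and van der Hoeven et al. (2020) brought it to bandits. Our length update adds learners as in Cutkosky (2019) and treats heavy tails in the manner of Catoni (2012). The weight update combines Tsallis regularization (Audibert & Bubeck, 2009; Zimmert & Seldin, 2021), decoupled exploration (Avner et al., 2012), and rescaled excess losses (Gaillard et al., 2014). Coordinatewise information accounting appears in Arias-Castro et al. (2013). Other lower bounds hide a descent region by different constructions (Bubeck et al., 2019; Rajaraman & Han, 2026). Here one decoy serves all groupings, however they overlap.

## 7 Conclusion

An explicit allocation problem governs the cost of choosing a grouping from loss differences. The cost is logarithmic in the number of finest groups under uniform splitting, and nearly linear under individual splitting. Our results assume convexity and known scales $\sigma_v$, and Algorithm 1 may use the finest mapping space. We make no empirical claim about language models. We do not know whether the factor $\chi$ can be removed for arbitrary families of small blocks.

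## A Proofs

### A.1 Proof of Theorem 4.2

The function $F$ is 1-Lipschitz in $\|\cdot\|_\sigma$. Choose $\delta$ with $\delta\,\mathbb E\|\omega\|_\sigma\le\zeta/2$. Then $F_\delta(x)=\mathbb EF(x+\delta\omega)$ is convex and differentiable, and $|F_\delta-F|\le\zeta/2$.

**Lemma A.1.** There is $h>0$, independent of $f$, such that for all $x$ and all $\|u\|_\sigma\le2$,
$$0\le\mathbb EQ(x,u)-\langle\nabla F_\delta(x),u\rangle\le\eta,\qquad \mathbb EQ(x,u)^2\le\|u\|_\sigma^2.$$
Moreover, $\sum_b\mathbb EQ(x,b/\sigma_v)^2\le2$ over any orthonormal basis of $H_v$.

*Proof.* We have $Q(x,u)=\int_0^1\langle g(x+\delta\omega+shu;\xi),u\rangle\,ds$. Jensen's and Minkowski's inequalities give the second moment bound. Convexity of $F_\delta$ gives the sign of the bias.

Let $\gamma$ be the largest total variation distance between the laws of $\delta\omega$ and $\delta\omega+hu$ over $\|u\|_\sigma\le2$. Since $|\mathbb E_\xi\langle g,u\rangle|\le2$, the bias is at most $4\gamma$. The functions $\mathbb E_\xi\langle g,b\rangle^2/\sigma_v^2$ are nonnegative and sum to at most one, so the last sum is at most $1+n_v\gamma$. Finally, $\gamma\to0$ as $h\to0$. ∎

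Fix this $h$ and a comparator $x$. Put $g_t=\nabla F_\delta(x_t)$, $\rho_v=\sigma_v\|x_v\|$, $\rho=\sum_v\rho_v$ and $w_v^*=x_v/\rho_v$, with $w_v^*=0$ if $\rho_v=0$. A subscript $t$ denotes the value at the start of round $t$. Then $\|w_{v,t}\|_\sigma\le1$, $\|z_t\|_\sigma\le1$, and
$$\langle g_t,x_t-x\rangle=(r_t-\rho)\langle g_t,z_t\rangle+\sum_v\rho_v\langle g_t,z_t-w_{v,t}\rangle+\sum_v\rho_v\langle g_t,w_{v,t}-w_v^*\rangle.\tag{1}$$
We bound the three terms in turn.

**Lemma A.2 (Length).** With $r^\circ=\zeta\sqrt N$ and $\ell=\log(e+\rho/r^\circ)$,
$$\mathbb E\sum_t(r_t-\rho)\langle g_t,z_t\rangle\le4\zeta N+5\rho\sqrt{N\min\{\ell,N\}}.$$

*Proof.* Let $c_t$ be the conditional mean of $Q(x_t,z_t)$. All $r_{j,t}$ are positive. By Lemma A.1, it therefore suffices to bound $\mathbb E\sum_t(r_t-\rho)c_t$ and add $\rho\sqrt N$.

The conditional second moment of $Q$ is at most one. Hence the conditional mean of $r_{j,t+1}$ is at most $r_{j,t}-\eta_jr_{j,t}c_t/(1+\eta_j^2)$. Since $\eta_j\le1$, telescoping gives
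$$\mathbb E\sum_tr_{j,t}c_t\le(2r^\circ-\mathbb Er_{j,N+1})/\eta_j.\tag{2}$$
Also $\sum_j2r^\circ/\eta_j\le4\zeta N$. If $\ell>N$, the claim now follows from $|c_t|\le1$.

Otherwise, choose $j$ with $\frac12\sqrt{\ell/N}<\eta_j\le\sqrt{\ell/N}$. The inequality $(1-s+s^2)(1+s+s^2)\ge1$ implies $\log(1-s+s^2)\ge-s-s^2$ for all real $s$. Thus
$$-\mathbb E\sum_tc_t\le\eta_j^{-1}\,\mathbb E\log(r_{j,N+1}/r^\circ)+2\eta_jN.$$
Multiply by $\rho$ and add (2) for all indices. Since $\rho\log(r/r^\circ)-r\le\rho\ell$ for every $r>0$, the total is at most
$$4\zeta N+\rho(\ell/\eta_j+2\eta_jN)\le4\zeta N+4\rho\sqrt{N\ell}.\qquad∎$$

**Lemma A.3 (Weights).** For each $v$, $\ \mathbb E\sum_t\langle g_t,z_t-w_{v,t}\rangle\le16\sqrt{N/p_v}$.

*Proof.* Put $\Lambda_{t,v}=\sqrt{p_v}\,\langle g_t,w_{v,t}-z_t\rangle$. The definition of $z_t$ gives $\langle y_t,\Lambda_t\rangle=0$.

Condition on the past, suppress $t$, and write $\nu_v=\sqrt{p_v/y_v}$. Clipping at level $M$ changes the mean of $Q$ by at most $\mathbb EQ^2/(4M)\le1/M$. Since $q_v\ge\sqrt{p_vy_v}$, we obtain
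$$|\mathbb E\hat\Lambda_v-\Lambda_v|\le3\eta,\qquad\mathbb E\hat\Lambda_v^2\le4\nu_v,\qquad|\eta\hat\Lambda_v|\le\nu_v/2.$$
For any $y^*$ in the simplex, optimality of the next iterate $y^+$ gives
$$\eta\langle\hat\Lambda,y-y^*\rangle\le\mathsf B(y^*,y)-\mathsf B(y^*,y^+)+\sup_{y'\ge0}\{\eta\langle\hat\Lambda,y-y'\rangle-\mathsf B(y',y)\}.$$
Here $\mathsf B(y',y)=\sum_v(\nu_vy'_v-2\sqrt{p_vy'_v}+p_v/\nu_v)$. Maximizing coordinatewise, the supremum equals
$$\sum_v\frac{y_v\eta^2\hat\Lambda_v^2}{\nu_v+\eta\hat\Lambda_v}\le2\eta^2\sum_v\frac{y_v\hat\Lambda_v^2}{\nu_v},$$
whose expectation is at most $8\eta^2$. Since $\mathsf B(y^*,p)\le2$, summing and accounting for the bias gives
$$\mathbb E\sum_t\langle\Lambda_t,y_t-y^*\rangle\le2/\eta+8\eta N+6\eta N=16\sqrt N.$$
Take $y^*$ to be the vertex at $v$. ∎

**Lemma A.4 (Directions).** For each $v$, $\ \mathbb E\sum_t\langle g_t,w_{v,t}-w_v^*\rangle\le4\sqrt{n_vN/p_v}$.

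*Proof.* The vector $\sigma_vw_v$ follows projected gradient descent on the unit ball, started at zero. The step is $\lambda=\sqrt{p_v/(2n_vN)}$, and the gradient estimate is $\mathbf 1\{v\text{ drawn}\}(n_v/p_v)Qb$. By Lemma A.1, this estimates $(g_t)_v/\sigma_v$ with bias at most $\eta\sqrt{n_v}$ and second moment at most $2n_v/p_v$. Telescoping the squared distance to $\sigma_vw_v^*$ bounds the sum by
$$\frac1{2\lambda}+\frac{\lambda Nn_v}{p_v}+2N\eta\sqrt{n_v}\le4\sqrt{n_vN/p_v}.\qquad∎$$

Insert the three lemmas in (1) and divide by $N$. Convexity gives a bound on $\mathbb EF_\delta(\hat x)-F_\delta(x)$, and returning to $F$ costs at most $\zeta$. This proves Theorem 4.2. ∎

### A.2 Upper Bound in Theorem 4.3

Let $p$ attain $\Phi$, write $a_v=a_v(p)$, and let $x$ attain $F_S^*$. By Cauchy–Schwarz,
$$\sum_v\sqrt{a_v}\,\|x_v\|\le\sqrt\Phi\,\varepsilon_S,\qquad\|x\|_\sigma\le G_S.$$
If $T<3$, then $\sigma_v^2\le3a_v$, and returning zero suffices.

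Otherwise, run Algorithm 1 with $\zeta=\sqrt\Psi\,\varepsilon_{\min}$, noting that $T\le5N$. Obtain $x'$ from $x$ by deleting the blocks with $Tp_v<n_v$. These blocks have $\sigma_v^2\le2a_v$, so $F(x')-F(x)\le\sqrt{2\Phi}\,\varepsilon_S$.

Apply Theorem 4.2 to $x'$. The remaining blocks have $n_v\sigma_v^2/(Np_v)\le10a_v$, so the middle term is at most $C\sqrt\Phi\,\varepsilon_S$. Since $\Psi\ge G_S^2/(T\varepsilon_S^2)$,
$$\|x'\|_\sigma/(\zeta\sqrt N)\le\sqrt5\,\varepsilon_S/\varepsilon_{\min}.$$
The other two terms are therefore at most $C\sqrt\Psi\,\varepsilon_S$. ∎

### A.3 The Lower Bound $\mathcal R^2\ge c\,\Phi/\chi$

We use two published facts about a random vector $\theta$ with density proportional to $\exp(-\|\theta\|^2/2-U(\theta))$ on a convex body, where $U$ is convex. For $a\ne0$ and $s>0$,
$$\Pr(\langle a,\theta-\mathbb E\theta\rangle>s)\le e^{-s^2/(2\|a\|^2)},\qquad\Pr(\langle a,\theta-\mathbb E\theta\rangle\le0)\ge1/e.\tag{3}$$
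The first follows by applying the variance bound $\operatorname{Var}\langle a,\theta\rangle\le\|a\|^2$ of Brascamp & Lieb (1976) to all exponential tilts. The second is Grünbaum's inequality for log-concave laws (Lovász & Vempala, 2007).

Define $\tau$ by $4(2\tau)^{1/4}=1/10$. A small universal constant $\kappa\le1/8$ will be fixed at the end. Fix an algorithm. We may assume that its queries $(x_t,x_t')$ have $x_t\ne x_t'$.

**Step 1: The decoy.** Let $p^*$ attain $\Phi$, and write $a_v=a_v(p^*)$. Choose any orthonormal basis in each block. For a coordinate $i$ of block $v$, set
$$s_i^2=\sigma_v^2/(2n_v),\qquad\alpha_i^2=\kappa a_v/n_v.$$
Our losses have the form $f(x;\xi)=F(x)+\langle\xi,x\rangle$, with independent $\xi_i\sim\mathcal N(0,s_i^2)$. The function $F$ will be convex and $2\alpha_i$-Lipschitz in coordinate $i$. Hence
$$\mathbb Eg_i^2\le4\alpha_i^2+s_i^2\le\sigma_v^2/n_v,\tag{4}$$
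and Assumption 4.1 holds.

Let the $\theta_i$ be independent standard normal variables conditioned to lie in $[-1,1]$. The decoy is
$$F_0(x)=\sum_i\alpha_i(|x_i|-\theta_ix_i)\ge0.$$
Let $P_0$ be the joint law of $\theta$ and the run on $F_0$. Let $\mathcal H_t$ consist of the algorithm's seed and the first $t$ replies.

Rescale $x_t-x_t'$ to a vector $u_t$ with $\sum_is_i^2u_{t,i}^2=1$. After the same rescaling and subtraction of a known term, the reply is
$$-\sum_i\alpha_i\theta_iu_{t,i}+\mathcal N(0,1).\tag{5}$$
Under $P_0$, the posterior of $\theta$ given $\mathcal H_t$ thus satisfies (3). Denote its mean by $\mu_t$, and put $J_i=\alpha_i^2\,\mathbb E_0\sum_tu_{t,i}^2$.

**Lemma A.5.** $\mathbb E_0\mu_{T,i}^2\le J_i$.

*Proof.* Let $\mathcal H'=(\theta_{-i},\mathcal H_T)$. The mutual information $I(\theta_i;\mathcal H')$ is at most the mean KL divergence from the law of $\mathcal H'$ given $\theta_i$ to its law when $\theta_i=0$. By (5) and the chain rule, this is at most $J_i/2$. Since $\theta_i$ is centered and $|\theta_i|\le1$, Pinsker's inequality gives
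$$\mathbb E_0\big(\mathbb E_0[\theta_i\mid\mathcal H']\big)^2\le2I(\theta_i;\mathcal H')\le J_i.$$
Conditional Jensen finishes the proof. ∎

**Step 2: A neglected grouping.** Let $\varphi(k)=\lceil e^{\sqrt k}\rceil$.

**Lemma A.6.** There are $S\in\mathcal S$, a set $B$ of coordinates of $V_S$, a probability vector $\pi$ on $B$, an integer $k\ge1$ and a number $A>0$ such that
$$A^2\ge c\kappa\Phi\varepsilon_S^2/\chi,\qquad|B|\le\varphi(k),$$
and every $i\in B$ satisfies
$$J_i\le8\kappa,\qquad\pi_i\le2/k,\qquad A^2\pi_i\le\alpha_i^2.$$

*Proof.* The numbers $p_v=T^{-1}\mathbb E_0\sum_t\sum_{i\in v}s_i^2u_{t,i}^2$ form a probability vector. Put $o_v=Tp_v/(n_v+Tp_v^*)$. The average of $J_i$ over block $v$ is $2\kappa o_v$.

Consider the groupings with $\sum_{v\in S}a_v=\Phi\varepsilon_S^2$. For at least one of them, the derivative of $\sum_{v\in S}a_v(\cdot)$ at $p^*$ in the direction $p-p^*$ is nonnegative. Otherwise a short step toward $p$ would improve on $p^*$. For this $S$,
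$$\sum_{v\in S}a_vo_v\le\sum_{v\in S}a_v\frac{Tp_v^*}{n_v+Tp_v^*}\le\sum_{v\in S}a_v.$$
Hence the blocks of $S$ with $o_v\le2$ carry at least half of the last sum. In each such block, keep the coordinates with $J_i\le8\kappa$. These are at least half of its coordinates. The kept coordinates thus have total mass $\sum\alpha_i^2\ge\kappa\Phi\varepsilon_S^2/4$.

Rank them so that $\alpha_{(1)}\ge\alpha_{(2)}\ge\cdots$. Set $k_0=\min_{v\in S}n_v$ and $k_{j+1}=\varphi(k_j)$. We always have $\varphi(k)>k$, and $\varphi(\varphi(k))\ge2^k$ for large $k$. So $C\chi$ of the windows $(0,k_1],(k_1,k_2],\dots$ cover all ranks. One window carries at least a $1/(C\chi)$ share of the mass. Let $k_{j+1}$ be its right endpoint, put $k=k_j$, and let $B$ contain the kept coordinates of rank at most $k_{j+1}$.

For $i\in B$, put $b_i=\alpha_i^2$ if $j=0$, and $b_i=\min\{\alpha_i^2,\alpha_{(k)}^2\}$ otherwise. In both cases the largest $b_i$ occurs at least $k/2$ times. For $j=0$, this is because $\alpha$ is constant on blocks. Also $b_i=\alpha_i^2$ on the chosen window. Take $A^2=\sum_Bb_i$ and $\pi_i=b_i/A^2$. ∎

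These objects depend on the algorithm, but not on the realization of $\theta$.

**Step 3: Planting a minimizer.** Define
$$\Gamma=\sum_{i\in B}\pi_i\theta_i^2,\qquad\operatorname{cor}(x)=\sum_{i\in B}\pi_i\theta_i\operatorname{sgn}(x_i).$$
The density of $\theta_i$ is at most one, so Jensen's inequality gives $\mathbb E\Gamma^{-1/4}\le\mathbb E|\theta_i|^{-1/2}\le4$. By Markov's inequality,
$$\Pr(\Gamma<2\tau)\le1/10.\tag{6}$$

Let $x_i^*=A\pi_i\theta_i/\alpha_i$ on $B$, and $x_i^*=0$ elsewhere. Then $x^*\in V_S$ and $\|x^*\|^2\le\sum_B\pi_i=1$. If $\Gamma<2\tau$, put $F_1=F_0$. Otherwise put
$$F_1(x)=\min_{0\le\lambda\le1}\{F_0(x-\lambda x^*)-\lambda\tau A\}.$$

**Lemma A.7.** The function $F_1$ is convex and $2\alpha_i$-Lipschitz in coordinate $i$. It attains its global minimum in the unit ball of $V_S$, and this minimum is $-\tau A$ when $\Gamma\ge2\tau$. The difference $F_1-F_0$ depends only on the coordinates in $B$, and vanishes wherever $\operatorname{cor}(x)\le\tau$.

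*Proof.* The case $\Gamma<2\tau$ is immediate. Otherwise, $F_1$ is a partial minimum of a jointly convex function, so it is convex. It inherits the Lipschitz bounds from the translates of $F_0$. Since $F_0\ge0=F_0(0)$, we have $F_1\ge-\tau A=F_1(x^*)$. Separability of $F_0$ gives the claim about $B$.

The vector with entries $\alpha_i(\operatorname{sgn}x_i-\theta_i)$ is a subgradient of $F_0$ at $x$. Therefore
$$F_0(x-\lambda x^*)\ge F_0(x)+\lambda A(\Gamma-\operatorname{cor}(x)).$$
If $\operatorname{cor}(x)\le\tau$, the right side is at least $F_0(x)+\lambda\tau A$, so $\lambda=0$ is optimal. ∎

**Step 4: The minimizer stays hidden.** Let $P_1$ be the joint law of $\theta$ and the run on $F_1$. Under either law, $\mu_t$ denotes the function of $\mathcal H_t$ defined in Step 1. Put $M_t=\sum_B\pi_i|\mu_{t,i}|$, and let $\mathcal E_t$ be the event $\max_{s\le t}M_s\le\tau/2$.

Under $P_0$, the process $M_t$ is a nonnegative submartingale. Doob's inequality and Lemma A.5 give
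$$P_0(\mathcal E_T)\ge1-2\sqrt{8\kappa}/\tau.\tag{7}$$
Let $x$ be any point determined by $\mathcal H_t$. On $\mathcal E_t$, the posterior mean of $\operatorname{cor}(x)$ is at most $\tau/2$. Since $\sum_B\pi_i^2\le2/k$, on this event (3) yields
$$P_0(\operatorname{cor}(x)>\tau\mid\mathcal H_t)\le e^{-\tau^2k/16},\qquad P_0(\operatorname{cor}(x)\le\tau\mid\mathcal H_t)\ge1/e.\tag{8}$$

Stop both runs when $\mathcal E_t$ first fails. Let $\bar P_0$ and $\bar P_1$ be the laws of $\theta$ and the stopped history. Given $\theta$ and the past, the two rescaled replies are Gaussian with unit variance. By Lemma A.7 and Cauchy–Schwarz, the difference $\Delta_t$ of their means satisfies
$$\Delta_t^2\le16|B|\Big(\sum_{i\in B}\alpha_i^2u_{t,i}^2\Big)\mathbf 1\{\operatorname{cor}(x_t)>\tau\text{ or }\operatorname{cor}(x_t')>\tau\}.$$
The query is determined by $\mathcal H_{t-1}$. The chain rule, (8) and $J_i\le8\kappa$ therefore give
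$$\mathrm{KL}(\bar P_0\|\bar P_1)=\tfrac12\,\mathbb E_0\sum_t\mathbf 1_{\mathcal E_{t-1}}\Delta_t^2\le128\,\kappa\,\varphi(k)^2e^{-\tau^2k/16}\le C\kappa.\tag{9}$$

The event
$$E=\mathcal E_T\cap\{\Gamma\ge2\tau\}\cap\{\operatorname{cor}(\hat x)\le\tau\}$$
is determined by $\theta$ and the stopped history. For a small enough universal $\kappa$, (6)–(8) give
$$P_0(E)\ge P_0(\mathcal E_T)/e-1/10\ge1/4,$$
and (9) with Pinsker's inequality gives $P_1(E)\ge1/5$.

By Lemma A.7, the excess loss of $\hat x$ against $S$ on $F_1$ is always nonnegative. On $E$ it is at least $\tau A$, because $F_1(\hat x)=F_0(\hat x)\ge0$. Some fixed $\theta$ therefore has expected excess at least
$$\tau A/5\ge c\sqrt{\Phi/\chi}\;\varepsilon_S.\qquad∎$$

### A.4 The Lower Bound $\mathcal R^2\ge c\,\Psi$

Fix $S\in\mathcal S$. Put $\ell=\log(e\,\varepsilon_S/\varepsilon_{\min})$ and $a=(G_S/4)\sqrt{\min\{1,\ell/T\}}$. Choose a unit vector $u\in V_S$ with $\|u_v\|=\sigma_v/G_S$ for $v\in S$. For $j\in\{0,1\}$ and $\xi\sim\mathcal N(0,1)$, let
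$$f_j(x;\xi)=a\,|\langle u,x\rangle-j|+\tfrac12G_S\,\xi\langle u,x\rangle.$$
Both losses satisfy Assumption 4.1. Let $P_0$ and $P_1$ now denote the laws of the two runs. Each query contributes KL divergence at most $8a^2/G_S^2$, so $\mathrm{KL}(P_1\|P_0)\le\ell/2$.

Suppose an algorithm has ratio at most $a/(20\varepsilon_S)$, and let $E=\{|\langle u,\hat x\rangle|\ge1/2\}$. Its guarantee against $S$ gives $P_1(E)\ge9/10$. Every mapping space contains zero, so its guarantee at the smallest tolerance gives $P_0(E)\le e^{1-\ell}/10$. By data processing,
$$\mathrm{KL}(P_1\|P_0)\ge\tfrac9{10}(\ell-1+\log10)-\log2>\ell/2,$$
a contradiction. Hence $\mathcal R\ge a/(20\varepsilon_S)$ for every $S$. This completes the proof of Theorem 4.3. ∎

### A.5 Proofs of the Corollaries

**Corollary 5.1.** Take $\varepsilon_S=G\sqrt{d_S/T}$ and $p_v=\sigma_v^2/G^2$. Then $a_v(p)\le n_vG^2/T$, so $\Phi\le1$. Also $\Psi\le\max_S\log(e\sqrt{d_S})/d_S\le1$. Apply Theorem 4.3. ∎

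**Corollary 5.2.** We first show that disjoint nonempty sets of blocks $U_j\subseteq S^{(j)}\in\mathcal S$ force
$$\mathcal R^2\ge c\sum_j\frac{\sigma^2d_{U_j}^2}{T\varepsilon_{S^{(j)}}^2}.\tag{10}$$
A guarantee against $S^{(j)}$ implies the same guarantee against $U_j$. Regard each $V_{U_j}$ as one block of squared scale $\sigma^2d_{U_j}$. Apply Appendix A.3 to the family of these single blocks, for which $\chi=1$. We use a basis adapted to the original blocks, so (4) keeps the hard losses in the original class. For every allocation $p$, we have $\sum_j(d_{U_j}+Tp_j)\le2T$. Hence
$$\max_j\frac{\sigma^2d_{U_j}^2}{\varepsilon_{S^{(j)}}^2(d_{U_j}+Tp_j)}\ge\frac1{2T}\sum_j\frac{\sigma^2d_{U_j}^2}{\varepsilon_{S^{(j)}}^2},$$
which proves (10).

For the upper bounds, note that $a_v(p)\le n^2\sigma^2/(Tp_v)$. When $\varepsilon=\varepsilon^\circ$, we also have $\Psi\le\max_S\log(e\,d_S)/d_S\le1$.

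*Part 1.* Take $\varepsilon_S=\varepsilon_S^\circ$. The uniform allocation on $S$ gives $\Phi\le1$. For the lower bound, use (10) with $U_1=S$.

*Part 2.* Put $K_k=(\varepsilon^\circ_{S_k}/\varepsilon_{S_k})^2$ and $K=\sum_kK_k$. Mix the uniform allocations on the sets $S_k$ with weights $K_k/K$. Then $p_v\ge2^{-k}K_k/K$ on $S_k$, so $\Phi\le K$. Conversely, the sets $U_0=S_0$ and $U_k=S_k\setminus S_{k-1}$ have $d_{U_k}\ge d_{S_k}/2$. Thus (10) gives $\mathcal R^2\ge cK$, and Theorem 4.3 supplies the term $\Psi$.

*Part 3.* There are $D$ blocks, and the splits have depths $0,\dots,L-1$. For every allocation,
$$\Phi\le\max_S|S|^{-2}\sum_{v\in S}1/p_v.$$
Spread half the mass uniformly over all blocks. Spread the other half uniformly over the base and the splits of depth below $L/2$, which together number $2^{\lceil L/2\rceil}$. If $S$ uses only these blocks, its term is at most $2^{\lceil L/2\rceil+1}\le CD/L$. Otherwise $S$ contains a deeper split and all its ancestors. Then $|S|>L/2$, and its term is at most $2D/|S|\le4D/L$.

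For the lower bound, put $j=\lceil\log_2(L+1)\rceil\le L$. For each interval at depth $L-j$, let $U$ consist of the $2^j-1\ge L$ splits at or below it. These sets are disjoint, and there are $D/2^j\ge D/(3L)$ of them. Adding the base and the $L-j$ ancestors to $U$ gives a dyadic partition with at most $3L$ blocks. Each summand in (10) is therefore at least $1/9$, and $\mathcal R^2\ge cD/L$. ∎
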